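# Partial least squares, Beer's law and the size of a pilot set: how many samples reveal the limiting prediction error?

Claude

*Autonomous unpublished manuscript*

Under Beer's law with white noise, partial least squares (PLS) trained on an infinite calibration set attains the smallest mean squared error of any linear predictor. In this paper we determine how many samples are needed to learn what this error is. We consider a mixture of $K$ components measured at $p\ge K$ wavelengths, with centered Gaussian concentrations and Gaussian white noise of known level. The pure spectra and the correlations between the components are arbitrary and unknown. The goal is to estimate the limiting error, as a fraction of the analyte variance, to within $\varepsilon\le 1/10$ with probability 0.9. We prove that, up to absolute constants, the worst-case number of samples required is

$$K+\varepsilon^{-2}+p^{1-1/(2\kappa)}\left(\varepsilon^{-1/(4\kappa)}-1\right)^4,\qquad \kappa=\min\{K,\lceil\log p\rceil\}$$

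At fixed accuracy this is of order $p^{1-1/(2K)}/K^4$ for $K\le\log p$, and of order $K+p/\log^4p$ for larger $K$. By contrast, a useful linear calibration can require order $p$ samples even for one component. For fixed $K$ we also find the sample size needed to estimate the error of the net analyte signal predictor, given a lower bound on the signal eigenvalues, and we extend the upper bounds to non-Gaussian concentrations with bounded kurtosis.

## 1. INTRODUCTION

Multivariate calibration predicts the concentration $y$ of an analyte from a spectrum $\mathbf x\in\mathbb R^p$. Nadler and Coifman [1] analyzed PLS under the linear mixture model suggested by Beer's law. They showed that without noise PLS finds the net analyte signal (NAS) [2], in at most as many steps as there are components. With white noise and infinitely many samples, it attains the optimal mean squared error of prediction (MSEP). This optimal error and the length of the NAS are figures of merit of the chemical system and the instrument [3]. They tell the chemist whether a calibration is worth building.

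The case of a finite and noisy training set was left open in Reference [1]. Much has since been learned about the error of predictors computed from such a set [4–8]. In this paper we study a different question. Given a pilot set of $n$ samples, can we tell how well PLS would predict with unlimited data? Validation on the pilot set does not answer this, since a large validation error may be due either to interference, which is permanent, or to a shortage of samples.

The closest earlier work concerns the explained variance in linear regression. For predictors with identity covariance, Dicker [9] obtained an estimation error of order $\sqrt{p+n}/n$, and Verzelen and Gassiat [10] proved its optimality. Kong and Valiant [11] treated an unknown covariance. When its condition number is bounded, their sample size is $p^{1-\alpha}$ up to factors depending on the accuracy $\varepsilon$, with $\alpha$ of order $1/\log(1/\varepsilon)$, and they give a lower bound of the same form. With no restrictions they show that order $p$ samples are necessary. Beer's law gives no bound on the condition number, because interfering substances may be arbitrarily strong. It bounds the number of components instead. To our knowledge, the dependence of the sample size on this number has not been determined.

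Our main result is the formula in the abstract. It holds for Gaussian concentrations and Gaussian white noise of known level, with upper and lower bounds that match simultaneously in $p$, $K$ and $\varepsilon$. One, two and three components require order $p^{1/2}$, $p^{3/4}$ and $p^{5/6}$ samples at fixed accuracy. The exponents do not approach one as the accuracy improves, and the estimator needs no bound on the strength of the interference. At fixed accuracy, $o(p)$ samples suffice if and only if $K=o(p)$.

The lower bound grows out of an example in Section 6.2 of Reference [1]. There a substance affects the prediction without overlapping the analyte, because it overlaps another interfering substance. We extend this to a long chain. We show that the last member of the chain can change the optimal error substantially while leaving almost no trace in the pilot data.

Several of our ingredients have precedents. Extrapolation in the noise variance is the idea of the SIMEX method [12]. Fitting a population spectrum to sample resolvents goes back to El Karoui [13], and Lemma 1 is a version of the deterministic equivalents used for ridge regression [14]. The role of $2K-1$ moments is familiar from finite mixture models [15], and the moment estimators of Reference [11] suggest the exponent for fixed $K$ and bounded spectra.

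Section 2 describes the model. We construct the estimator in Section 3 and prove the matching lower bound in Section 4. Section 5 treats the NAS and non-Gaussian concentrations. Examples appear in Section 6 and a summary in Section 7.

## 2. THE MODEL AND THE PROBLEM

### 2.1. Notation

Vectors and matrices are written in boldface. The Euclidean and operator norms are denoted $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $C_K$ may depend on $K$. We write KL for the Kullback–Leibler divergence.

We use the following standard bound [16]. If $\mathbf Z$ is an $m\times q$ matrix of independent standard normal variables and $m\le q$, then

$$\Pr\{\text{all singular values of }\mathbf Z\text{ are within }\sqrt m+t\text{ of }\sqrt q\}\ge1-2e^{-t^2/2}\tag{1}$$

In particular, every fixed $L^r$ norm of $\|\mathbf Z\mathbf Z^T/q-\mathbf I\|$ is $O(\sqrt{m/q})$.

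### 2.2. The linear mixture model

As in Reference [1], the measured spectrum is

$$\mathbf x=y\mathbf v_0+\sum_{j=1}^k u_j\mathbf v_j+\sigma\boldsymbol\xi\tag{2}$$

There are $K=k+1\le p$ components, and $p\ge2$. The vector $\mathbf u=(y,u_1,\ldots,u_k)$ is centered Gaussian with an arbitrary unknown covariance, and $V_y=\mathrm{Var}(y)>0$. The spectra $\mathbf v_j\in\mathbb R^p$ are arbitrary and unknown. Some may vanish, so $K$ need only be an upper bound. The noise $\boldsymbol\xi\sim N(0,\mathbf I_p)$ is independent of $\mathbf u$, and $\sigma>0$ is known. The pilot set consists of $n$ independent samples, arranged in an $n\times p$ matrix $\mathbf X$ and a vector $\mathbf y\in\mathbb R^n$.

The quantity of interest is

$$R=\frac1{V_y}\min_{\mathbf r}\mathbb E\{(y-\mathbf r\cdot\mathbf x)^2\}$$

By Theorem 3 of Reference [1], this is the relative MSEP of PLS with an infinite training set.

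Let $n^*(p,K,\varepsilon)$ be the smallest $n\ge1$ for which some estimator satisfies $\Pr\{|\hat R-R|\le\varepsilon\}\ge0.9$ for every system (2). Estimators may be randomized. We put

$$\kappa=\min\{K,\lceil\log p\rceil\},\qquad b=\log(1/\varepsilon),\qquad\psi=e^{b/(4\kappa)}-1$$

and

$$n_0(p,K,\varepsilon)=K+\varepsilon^{-2}+p^{1-1/(2\kappa)}\psi^4\tag{3}$$

Theorems 1 and 2 show that $cn_0\le n^*\le Cn_0$ whenever $0<\varepsilon\le1/10$.

### 2.3. The error as a function of the noise level

Our estimators do not depend on the scale of $y$, so in their analysis we take $\sigma=V_y=1$. After orthogonalizing the components, starting with $y$, we may write

$$\mathbf x=\mathbf V\mathbf u+\boldsymbol\xi,\qquad \mathbf u\sim N(0,\mathbf I_K),\qquad y=\mathbf e_0\cdot\mathbf u$$

where $\mathbf e_0,\ldots,\mathbf e_k$ is the standard basis of $\mathbb R^K$. Let $\boldsymbol\Gamma=\mathbf V^T\mathbf V$ have eigenvalues $\gamma_1,\ldots,\gamma_K\ge0$. These are the signal eigenvalues in units of $\sigma^2$. Let $w_i$ be the squared projection of $\mathbf e_0$ on the $i$th eigenvector, so that $\sum w_i=1$. For $t>0$ define

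$$S(t)=\min_{\mathbf r}\left\{\|\mathbf e_0-\mathbf V^T\mathbf r\|^2+t\|\mathbf r\|^2\right\}=t\,\mathbf e_0^T(t\mathbf I+\boldsymbol\Gamma)^{-1}\mathbf e_0=\sum_{i=1}^K\frac{w_it}{t+\gamma_i}\tag{4}$$

This is the optimal relative MSEP when the noise variance is multiplied by $t$. In particular $R=S(1)$. We denote by $\mathcal S_K$ the set of all functions of the form (4).

If $\boldsymbol\Gamma$ is invertible, the shortest solution of $\mathbf V^T\mathbf r=\mathbf e_0$ is the normalized NAS. In the original units its relative MSEP is

$$R_{\rm NAS}=\frac{\sigma^2}{V_y\|\mathrm{NAS}\|^2}=\mathbf e_0^T\boldsymbol\Gamma^{-1}\mathbf e_0=S'(0)\tag{5}$$

## 3. ESTIMATION FROM A SMALL PILOT SET

We first estimate $S(t)$ for $t$ of order $\sqrt{p/n}$, where the error is $O(n^{-1/2})$ for all spectra. We then extrapolate to $t=1$.

### 3.1. The error at a higher noise level

Assume that $n\ge2K$ and $p\ge16n$. The second condition can always be met by appending columns of simulated noise to $\mathbf X$, which leaves $S$ unchanged. Put $h=\sqrt{np}$ and $L=\sqrt{p/n}$. For $6\le s\le7$ define

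$$\mathbf Q_s=\left[\mathbf X\mathbf X^T-(p-sh)\mathbf I\right]^{-1},\qquad t_s=1+\frac1{\operatorname{tr}\mathbf Q_s},\qquad \hat S_s=\frac{n\,\mathbf y^T\mathbf Q_s\mathbf y}{\|\mathbf y\|^2\operatorname{tr}\mathbf Q_s}$$

**Lemma 1**

There is an event $\Omega$ of probability at least $1-2e^{-n/2}$ on which, for all $s\in[6,7]$, the matrix $\mathbf Q_s$ is positive definite and

$$L\le t_s\le25L,\qquad L\le dt_s/ds\le24L$$

Moreover, $\mathbb E\{1_\Omega(\hat S_s-S(t_s))^2\}\le C/n$ for each such $s$.

**Proof**

Rotating the wavelength space does not change $\mathbf X\mathbf X^T$. We may therefore assume that the first $K$ columns of $\mathbf X$ are $\sqrt{\mu_i}\,\mathbf g_i$, with $\mu_i=1+\gamma_i$, and that the other columns are pure noise. Then

$$\mathbf y=\sum_{i=0}^Ka_i\mathbf g_i,\qquad a_i^2=\frac{w_i\gamma_i}{1+\gamma_i}\quad(i\ge1),\qquad\sum_{i=0}^Ka_i^2=1$$

where $\mathbf g_0,\ldots,\mathbf g_K$ are independent standard normal vectors in $\mathbb R^n$. Set $\mu_0=0$.

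Let $\mathbf W$ be the contribution of the $p-K$ noise columns to $\mathbf X\mathbf X^T$, and let $\Omega=\{\|\mathbf W-p\mathbf I\|\le5h\}$. The probability bound follows from (1) with $t=\sqrt n$. We condition on a matrix $\mathbf W$ satisfying this inequality and drop the subscript $s$. The matrix $\mathbf B=\mathbf W-(p-sh)\mathbf I$ has its eigenvalues in $[h,12h]$, and

$$\mathbf Q=\Big(\mathbf B+\sum_i\mu_i\mathbf g_i\mathbf g_i^T\Big)^{-1}$$

Thus $\|\mathbf Q\|\le1/h$, and at least $n-K$ eigenvalues of $\mathbf Q$ are at least $1/(12h)$. It follows that $T=\operatorname{tr}\mathbf Q$ lies in $[1/(24L),1/L]$. Also $dt_s/ds=h\operatorname{tr}\mathbf Q^2/T^2$, which lies between $h/n$ and $1/T$. This proves the bounds on $t_s$ and its derivative.

Let $\mathbf Q^{(i)}$ and $\mathbf Q^{(ij)}$ be defined as $\mathbf Q$ with the indicated terms omitted. Their norms are at most $1/h$. By the Sherman–Morrison formula,

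$$\mathbf g_i^T\mathbf Q\mathbf g_i=\frac{q_i}{1+\mu_iq_i},\qquad q_i=\mathbf g_i^T\mathbf Q^{(i)}\mathbf g_i$$

We have $\mathbb E\{(q_i-\operatorname{tr}\mathbf Q^{(i)})^2\}\le2n/h^2$ and $|\operatorname{tr}\mathbf Q^{(i)}-T|\le1/h$. The function $q/(1+\mu_iq)$ is 1-Lipschitz for $q\ge0$. Hence $\mathbf g_i^T\mathbf Q\mathbf g_i$ differs from $T/(1+\mu_iT)$ by at most $C\sqrt n/h$ in $L^2$.

For $i\ne j$, two applications of the same formula give $|\mathbf g_i^T\mathbf Q\mathbf g_j|\le|\mathbf g_i^T\mathbf Q^{(ij)}\mathbf g_j|$. The second moment of the latter is at most $n/h^2$. Terms belonging to different unordered pairs are orthogonal in $L^2$, because $\mathbf Q$ is even in each $\mathbf g_i$. Since $\sum a_i^2=1$, we conclude that $\mathbf y^T\mathbf Q\mathbf y$ is within $C\sqrt n/h$ in $L^2$ of

$$\sum_{i=0}^K\frac{a_i^2T}{1+\mu_iT}=T\Big(1-\sum_{i=1}^K\frac{w_i\gamma_i}{t_s+\gamma_i}\Big)=TS(t_s)$$

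Division by $T\ge n/(24h)$ gives an error of $C/\sqrt n$. Finally, $\hat S_s\le24$ and

$$\hat S_s-\mathbf y^T\mathbf Q\mathbf y/T=\hat S_s\,(1-\|\mathbf y\|^2/n)$$

which is also $O(n^{-1/2})$ in $L^2$. □

We now define the estimator. Choose $\tilde S\in\mathcal S_K$ to minimize, to within $1/n$,

$$\int_6^7\left(\hat S_s-\tilde S(t_s)\right)^2ds\tag{6}$$

and set $\hat R=\tilde S(1)$. If $\mathbf Q_6$ is not positive definite, choose $\tilde S$ arbitrarily.

The true function $S$ is a candidate in (6). By Lemma 1, Markov's inequality and the triangle inequality, the difference $D=\tilde S-S$ satisfies $\int_6^7D(t_s)^2ds\le C/n$ and $\Omega$ holds, with probability at least 0.9 when $n\ge8$. Changing variables, we obtain an interval $J=[t_6,t_6+L]\subset[L,25L]$ such that

$$\frac1L\int_JD(t)^2dt\le\delta^2\tag{7}$$

with $\delta=C/\sqrt n$.

### 3.2. Extrapolation to the actual noise level

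The next lemma gives two bounds. The first uses the number of components. The second is a harmonic measure estimate of the kind used in analytic continuation [17], and holds for any number of components.

**Lemma 2**

Let $D$ be the difference of two members of $\mathcal S_K$. Suppose that (7) holds with $L\ge1$, $0<\delta\le1$ and an interval $J\subset[L,25L]$ of length $L$. Then

$$|D(t)|\le\delta\,(CL/t)^{2K-1}\qquad(0<t\le L)\tag{8}$$

and

$$|D(1)|\le4\,\delta^{c/\sqrt L}\tag{9}$$

If all the $\gamma_i$ of both functions are at least $\lambda$, where $0<\lambda\le L$, then also

$$\lambda|D'(0)|\le\delta\,(CL/\lambda)^{2K-1}\tag{10}$$

**Proof**

List the $\gamma_i$ of the two functions together. Both sets of weights sum to one, so

$$\frac{D(t)}t=\frac{P(t)}{\prod_{i=1}^{2K}(t+\gamma_i)},\qquad\deg P\le2K-2$$

Expanding $P$ in the Legendre polynomials of $J$ shows that $|P|$ on $[0,L]$ is at most $C^{2K-1}$ times its root mean square on $J$. Therefore

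$$\left|\frac{D(t)}t\right|\le C^{2K-1}\,\frac\delta L\prod_{i=1}^{2K}\frac{25L+\gamma_i}{t+\gamma_i}\qquad(0<t\le L)$$

Each factor is at most $25L/t$, which gives (8). If $\gamma_i\ge\lambda$, each factor is at most $26L/\lambda$, and letting $t\to0$ gives (10).

For (9), consider $f(\zeta)=D(\zeta^2)/(4\zeta)$ on the half-plane $\operatorname{Re}\zeta>1/2$. Of the two numbers $|\zeta\pm i\sqrt\gamma|$, one is at least $|\zeta|$ and both are at least $\operatorname{Re}\zeta$. Hence $|\zeta^2/(\zeta^2+\gamma)|\le2|\zeta|$, and $f$ is analytic with $|f|\le1$.

By (7), the compact set

$$E=\{x>0:\ x^2\in J,\ |D(x^2)|\le2\delta\}\subset[\sqrt L,5\sqrt L]$$

has measure at least $c\sqrt L$, and $|f|\le\delta$ on $E$. Define the Green potential

$$\Phi(\zeta)=\frac1{\sqrt L}\int_E\log\left|\frac{\zeta+x-1}{\zeta-x}\right|dx$$

It is continuous, is harmonic off $E$, and vanishes on the boundary line and at infinity. The integrand lies between zero and $\log(1+10\sqrt L/|\zeta-x|)$, so $0\le\Phi\le C_1$ for an absolute constant $C_1$. At $\zeta=1$ the integrand is at least $1/x$, so $\Phi(1)\ge c/\sqrt L$.

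The function $\log|f|+\log(1/\delta)\Phi/C_1$ is subharmonic off $E$. Its upper limits are at most zero on $E$, on the boundary line and at infinity. By the maximum principle it is at most zero at $\zeta=1$, which is (9). □

### 3.3. A sufficient number of samples

**Theorem 1**

In the model of Section 2.2 there is an absolute constant $A$ such that $n^*(p,K,\varepsilon)\le A\,n_0(p,K,\varepsilon)$ for all $p\ge2$, $1\le K\le p$ and $0<\varepsilon\le1/10$.

**Proof**

We first fix a large absolute constant $B\ge1$, and then take $A$ much larger than $B^4$. It suffices to treat every integer $n\ge An_0$.

If $n\ge2p$, we use ordinary least squares. Its residual sum of squares is distributed as $RV_y\chi^2_{n-p}$. Dividing it by $(n-p)\|\mathbf y\|^2/n$ estimates $R$ to within $C/\sqrt n\le\varepsilon$ with probability 0.9.

If $n<2p$, we append noise columns until there are $\max\{p,16n\}$ columns, and use (6). In terms of the original $p$ we have $p/n\le L^2\le32p/n$. We show that (7) implies $|D(1)|\le\varepsilon$.

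*Case 1: $L\le2\kappa^2/(Bb)^2$.* Here $n\ge p/(4\kappa^4)$. Since also $n\ge A$ and $\kappa\le\lceil\log p\rceil$, we get $\log(1/\delta)\ge c\kappa$. By (9),

$$|D(1)|\le4e^{-cBb}\le\varepsilon$$

This case always applies when $\kappa=\lceil\log p\rceil$. Indeed, then $p^{1/(2\kappa)}\le\sqrt e$, and $\psi\ge b/(4\kappa)$ gives $L^2\le C\kappa^4/(Ab^4)$.

*Case 2: $\kappa=K$ and $L>2K^2/(Bb)^2$.* Put $\ell=\max\{1,K/(Bb)\}$. The inequality $e^z-1\ge\frac12e^z\min\{1,z\}$ gives $\psi^4\ge\varepsilon^{-1/K}/(8B\ell)^4$. The assumption on $n$ gives

$$n^{-1/2}(p/n)^{K-1/2}\le(A\psi^4)^{-K}$$

Inserting these bounds in (8), we obtain

$$|D(t)|\le\varepsilon\,t\left(\frac{CB^4\ell^4}{At^2}\right)^K\qquad(0<t\le L)\tag{11}$$

If $\ell=1$, take $t=1$ and we are done. Otherwise $\ell=K/(Bb)$ and $2\ell^2<L$. On $[\ell^2,2\ell^2]$, inequality (11) gives

$$|D(t)|\le2K^2(CB^4/A)^K\le e^{-K}$$

We apply (9) to this interval, with $\ell^2$ in place of $L$ and $e^{-K}$ in place of $\delta$. The result is $|D(1)|\le4e^{-cK/\ell}=4e^{-cBb}\le\varepsilon$. □

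The last step explains the factor $K^{-4}$. The rational form of $S$ is used only down to a noise level of order $K^2$. From there analyticity alone carries the estimate to $t=1$.

## 4. A CHAIN OF INTERFERING COMPONENTS

### 4.1. Information about the last component

We now choose the spectra at random. Given a positive semidefinite $K\times K$ matrix $\boldsymbol\Gamma$, draw the rows of $\mathbf V$ independently from $N(0,\boldsymbol\Gamma/p)$. Then draw $n$ samples with independent standard normal components and $\sigma=1$. Let $P_{\boldsymbol\Gamma}$ be the resulting law of $(\mathbf X,\mathbf y)$.

In this section $\boldsymbol\Gamma$ is thus the expected value of $\mathbf V^T\mathbf V$. If it is tridiagonal, each spectrum overlaps on average only with its neighbors in the chain $y,u_1,\ldots,u_k$. The next lemma bounds the information in the pilot set about the strength of the last spectrum.

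**Lemma 3**

Let $K=k+1\le n$, and let $\boldsymbol\Gamma$ be positive semidefinite and tridiagonal. Suppose that $g\ge1$, $\|\boldsymbol\Gamma\|\le g$ and $0\le\theta\le g$, and that $g^2n/p$ is at most a sufficiently small absolute constant. Then

$$\mathrm{KL}\big(P_{\boldsymbol\Gamma+\theta\mathbf e_k\mathbf e_k^T}\,\big\|\,P_{\boldsymbol\Gamma}\big)\le\frac{C\theta^2}p\left[n+K^4+n^2\left(\frac{Cg^2n}p\right)^{2k}\right]\tag{12}$$

**Proof**

Put $\nu=n/p$. Let $\mathbf U$ be the $n\times K$ matrix of concentrations, with columns $\mathbf u_0=\mathbf y,\mathbf u_1,\ldots,\mathbf u_k$. Under $P_{\boldsymbol\Gamma}$ and given $\mathbf U$, the columns of $\mathbf X$ are independent with law $N(0,\mathbf I+\mathbf U\boldsymbol\Gamma\mathbf U^T/p)$.

*Step 1: reduction to a posterior second moment.* For $0\le s\le2\theta$ put

$$\boldsymbol\Gamma_1=2\boldsymbol\Gamma,\qquad\boldsymbol\Gamma_2=s\,\mathbf e_k\mathbf e_k^T,\qquad\boldsymbol\Sigma_i=\mathbf I+\mathbf U\boldsymbol\Gamma_i\mathbf U^T/p$$

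Given $\mathbf U$, let $\mathbf X_1$ and $\mathbf X_2$ be independent $n\times p$ matrices, with independent columns of law $N(0,\boldsymbol\Sigma_1)$ and $N(0,\boldsymbol\Sigma_2)$ respectively. The pair $((\mathbf X_1+\mathbf X_2)/\sqrt2,\mathbf y)$ has the two laws in (12) when $s=2\theta$ and $s=0$. By the data processing inequality, it suffices to bound the divergence between the corresponding laws of $(\mathbf y,\mathbf X_1,\mathbf X_2)$.

Write $\langle\cdot\rangle$ for conditional expectation given this triple, at parameter $s$, and set

$$N=\|\langle\mathbf u_k\mathbf u_k^T\rangle\|_F$$

We use the identity of Guo, Shamai and Verdú [18] in the following form. If $\mathbf Y_s=\sqrt s\,\boldsymbol\Theta+\mathbf Z$, where $\boldsymbol\Theta$ is square integrable and $\mathbf Z$ is independent standard normal noise, then the divergence of $\mathbf Y_a$ from $\mathbf Z$ equals

$$\frac12\int_0^a\mathbb E\big\{\|\mathbb E\{\boldsymbol\Theta\mid\mathbf Y_s\}\|_F^2\big\}\,ds$$

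We apply it, conditionally on $(\mathbf y,\mathbf X_1)$, to $\mathbf X_2=\sqrt{s/p}\,\mathbf u_k\mathbf z^T+\mathbf Z$, where $\mathbf z\sim N(0,\mathbf I_p)$. Conditioning first on $\mathbf U$ gives

$$\langle\mathbf u_k\mathbf z^T\rangle=\sqrt{s/p}\left\langle\frac{\mathbf u_k\mathbf u_k^T}{1+s\|\mathbf u_k\|^2/p}\right\rangle\mathbf X_2$$

The averaged matrix on the right lies between zero and $\langle\mathbf u_k\mathbf u_k^T\rangle$ in the semidefinite order. Its Frobenius norm is therefore at most $N$, and the divergence in (12) is at most

$$\frac{\theta^2}p\sup_{s\le2\theta}\mathbb E\left\{\frac{\|\mathbf X_2\|^2}p\,N^2\right\}\tag{13}$$

*Step 2: the gradient of the log-likelihood is almost linear.* The conditional density of $\mathbf u_1,\ldots,\mathbf u_k$ is proportional to the standard normal density times $e^{F_1+F_2}$, where

$$F_i(\mathbf U)=-\frac p2\log\det\boldsymbol\Sigma_i-\frac12\operatorname{tr}(\boldsymbol\Sigma_i^{-1}\mathbf X_i\mathbf X_i^T)$$

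Define

$$\mathbf H=\frac{\mathbf U^T\mathbf U}p,\qquad\mathbf E_i=\frac{\mathbf X_i\mathbf X_i^T}p-\mathbf I,\qquad\mathbf G_i=\frac{\mathbf U^T\mathbf X_i\mathbf X_i^T\mathbf U}{p^2},\qquad\boldsymbol\Lambda_i=\boldsymbol\Gamma_i(\mathbf I+\mathbf H\boldsymbol\Gamma_i)^{-1}$$

We have $\boldsymbol\Sigma_i^{-1}=\mathbf I-\mathbf U\boldsymbol\Lambda_i\mathbf U^T/p$ and $\boldsymbol\Sigma_i^{-1}\mathbf U\boldsymbol\Gamma_i=\mathbf U\boldsymbol\Lambda_i$. Differentiation gives

$$\nabla F_i=\boldsymbol\Sigma_i^{-1}\left(\mathbf X_i\mathbf X_i^T/p-\boldsymbol\Sigma_i\right)\boldsymbol\Sigma_i^{-1}\mathbf U\boldsymbol\Gamma_i=\mathbf E_i\mathbf U\boldsymbol\Lambda_i-\mathbf U\boldsymbol\Lambda_i\mathbf G_i\boldsymbol\Lambda_i$$

We replace $\boldsymbol\Lambda_i$ by $\bar{\boldsymbol\Lambda}_i=\boldsymbol\Gamma_i(\mathbf I+\nu\boldsymbol\Gamma_i)^{-1}$ and $\mathbf G_i$ by $\bar{\mathbf G}_i=\nu(\mathbf I+\nu\boldsymbol\Gamma_i)$. This yields

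$$\nabla(F_1+F_2)=\mathcal A(\mathbf U)+\boldsymbol\rho,\qquad\mathcal A(\mathbf U)=\sum_{i=1}^2\left(\mathbf E_i\mathbf U\bar{\boldsymbol\Lambda}_i-\nu\,\mathbf U\boldsymbol\Gamma_i\bar{\boldsymbol\Lambda}_i\right)\tag{14}$$

The linear map $\mathcal A$ depends only on the observed data.

We bound the remainder $\boldsymbol\rho$ under the joint law of all variables. Given $\mathbf U$, the matrix $\mathbf G_i$ is the sample covariance of $p$ Gaussian vectors with covariance $\mathbf H+\mathbf H\boldsymbol\Gamma_i\mathbf H$. Also $\|\boldsymbol\Sigma_i-\mathbf I\|\le2g\|\mathbf H\|$ and $g\nu\le\sqrt\nu$. Hence (1) gives, in every fixed $L^r$ norm,

$$\|\mathbf U\|_F=O(\sqrt{nK}),\qquad\|\mathbf E_i\|=O(\sqrt\nu),\qquad\|\mathbf H-\nu\mathbf I\|+\|\mathbf G_i-\bar{\mathbf G}_i\|=O(\nu\sqrt{K/n})$$

Both $\boldsymbol\Lambda_i$ and $\bar{\boldsymbol\Lambda}_i$ have norm at most $2g$, and

$$\boldsymbol\Lambda_i-\bar{\boldsymbol\Lambda}_i=-\boldsymbol\Lambda_i(\mathbf H-\nu\mathbf I)\bar{\boldsymbol\Lambda}_i$$

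Replacing one factor at a time and using Hölder's inequality, we find that $\|\boldsymbol\rho\|_F$ is $O(Kg^2\nu)$ in $L^4$. In particular,

$$\mathbb E\{\|\boldsymbol\rho\|_F^4\}\le CK^4\tag{15}$$

Likewise, by (1), the event $\Omega'$ on which $\|\mathbf E_1\|,\|\mathbf E_2\|\le C\sqrt\nu$ has probability at least $1-Ce^{-cn}$.

*Step 3: decay along the chain.* Put $\mathbf M_j=\langle\mathbf u_j\mathbf u_k^T\rangle$ for $0\le j\le k$. Gaussian integration by parts in the conditional density gives

$$\mathbf M_j=1_{\{j=k\}}\mathbf I+(\mathcal A\mathbf M)_j+\langle\boldsymbol\rho_j\mathbf u_k^T\rangle\qquad(1\le j\le k)\tag{16}$$

Here $\boldsymbol\rho_j$ is column $j$ of $\boldsymbol\rho$, and $\mathcal A$ acts on the blocks $\mathbf M_j$ as it acts on the columns $\mathbf u_j$. There are no boundary terms, since $F_i\le0$.

We use an exponential weight, as in the Combes–Thomas argument [19]. Let $d=c_0/(g\sqrt\nu)$ with a small absolute constant $c_0$. By our assumption on $g^2\nu$, we may suppose that $d\ge1$. Define

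$$\|\mathbf M\|_d^2=\sum_{j=0}^kd^{2(j-k)}\|\mathbf M_j\|_F^2,\qquad\mathbf D=\operatorname{diag}(1,d,\ldots,d^k)$$

Since $\boldsymbol\Gamma_i$ is tridiagonal, $\|\mathbf D\boldsymbol\Gamma_i\mathbf D^{-1}\|\le6dg$. A Neumann series then gives $\|\mathbf D\bar{\boldsymbol\Lambda}_i\mathbf D^{-1}\|\le12dg$. On $\Omega'$, the norm of $\mathcal A$ with respect to $\|\cdot\|_d$ is consequently at most

$$C\left(\sqrt\nu\,dg+\nu d^2g^2\right)=C(c_0+c_0^2)\le\tfrac12$$

For any scalar random variable $f$, the Cauchy–Schwarz inequality gives

$$\|\langle f\mathbf u_k\rangle\|^2\le\langle f^2\rangle\,\|\langle\mathbf u_k\mathbf u_k^T\rangle\|\le\langle f^2\rangle N$$

We apply this to the entries of $\boldsymbol\rho$, and also to the entries of $\mathbf y$, which gives $\|\mathbf M_0\|_F\le\|\mathbf y\|\sqrt N$. It follows from (16) that, on $\Omega'$,

$$\|\mathbf M\|_d\le\sqrt n+\tfrac12\|\mathbf M\|_d+\sqrt N\left(d^{-k}\|\mathbf y\|+\langle\|\boldsymbol\rho\|_F^2\rangle^{1/2}\right)$$

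Since $N=\|\mathbf M_k\|_F\le\|\mathbf M\|_d$, we can solve for $N$:

$$N\le4\sqrt n+8d^{-2k}\|\mathbf y\|^2+8\langle\|\boldsymbol\rho\|_F^2\rangle$$

On $\Omega'$ we also have $\|\mathbf X_2\|^2\le Cp$. By Jensen's inequality and (15), this event contributes at most $C(n+n^2d^{-4k}+K^4)$ to the expectation in (13). On its complement we use $N\le\langle\|\mathbf u_k\|^2\rangle$ and Hölder's inequality, which give a contribution of at most $Cn^2e^{-cn}\le C$. This proves (12). □

### 4.2. A necessary number of samples

**Theorem 2**

In the model of Section 2.2 there is an absolute constant $c>0$ such that $n^*(p,K,\varepsilon)\ge c\,n_0(p,K,\varepsilon)$ for all $p\ge2$, $1\le K\le p$ and $0<\varepsilon\le1/10$.

**Proof**

We treat the three terms of (3) separately, with $\sigma=1$. Samples can be discarded, so impossibility at one sample size implies impossibility at all smaller ones.

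*The term $\varepsilon^{-2}$.* Take one component with $\|\mathbf v_0\|=1$, so that $R=1/(1+V_y)$. The two values of $V_y$ for which $R=1/2\pm2\varepsilon$ give a divergence of $O(\varepsilon^2)$ per sample. By Pinsker's inequality, distinguishing them requires $n\ge c\varepsilon^{-2}$.

*The term $K$.* Suppose that $n\le k$. Let $\mathbf o_0,\ldots,\mathbf o_k$ be a uniformly random orthonormal basis of the first $K$ wavelengths. Take independent standard normal components, with $\mathbf v_0=a\mathbf o_0$ and $\mathbf v_j=M\mathbf o_j$ for $j\ge1$. Then $R=1/(1+a^2)$.

Let $\mathbf X'$ consist of the first $K$ columns of $\mathbf X$. By rotation invariance, $(\mathbf y,\mathbf X'\mathbf X'^T)$ is sufficient for $a$. Moreover,

$$\frac{\mathbf X'\mathbf X'^T}{1+M^2}=\mathbf W+\frac{(a\mathbf y+\mathbf z)(a\mathbf y+\mathbf z)^T}{1+M^2}$$

where $\mathbf z$ is standard normal and $\mathbf W$ is an $n\times n$ Wishart matrix with $k$ degrees of freedom, independent of $(\mathbf y,\mathbf z)$. Since $k\ge n$, the matrix $\mathbf W$ has a density. Translation is continuous in $L^1$, so the total variation distance between the laws for $a=1/2$ and $a=2$ tends to zero as $M\to\infty$. The two values of $R$ are 0.8 and 0.2. Hence $n^*\ge K$.

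*The third term.* This term is at most $\max\{p,\varepsilon^{-2}\}$. In view of the first part, we may assume that $p\varepsilon^2\ge C_0$ for a large absolute constant $C_0$. We use only $\kappa$ components, and from now on write $k=\kappa-1$.

Put $\ell=\max\{1,100\kappa/b\}$. For $0<\beta\le1$, define a positive definite tridiagonal matrix $\boldsymbol\Gamma_\beta$ by

$$\mathbf f^T\boldsymbol\Gamma_\beta\mathbf f=\ell\sum_{j=1}^k(\phi_j-\phi_{j-1})^2+\beta\phi_k^2,\qquad\phi_0=f_0,\quad\phi_j=\sqrt\ell\,f_j\ \ (j\ge1)\tag{17}$$

Its norm is at most $g=5\ell^2$. Let $R_\beta=\mathbf e_0^T(\mathbf I+\boldsymbol\Gamma_\beta)^{-1}\mathbf e_0$. Then $1/R_\beta$ is the minimum of $\mathbf f^T(\mathbf I+\boldsymbol\Gamma_\beta)\mathbf f$ subject to $f_0=1$. Eliminating $\phi_k,\ldots,\phi_1$ in turn gives

$$R_\beta=\frac1{1+\tau^{\circ k}(\beta)},\qquad\tau(z)=\frac{z+1/\ell}{1+z/\ell+1/\ell^2}$$

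where $\tau^{\circ k}$ is the $k$-fold iterate. The function $\tau$ maps $[0,1]$ into itself, and on that interval

$$\tau'(z)=(1+z/\ell+1/\ell^2)^{-2}\ge e^{-4/\ell}$$

Therefore $-dR_\beta/d\beta\ge e^{-4\kappa/\ell}/4$. We take

$$\beta_0=0.01,\qquad\beta_1=\beta_0+9\varepsilon e^{4\kappa/\ell}$$

The increment is at most $9\varepsilon^{0.96}<0.99$, so $\beta_1\le1$, and

$$R_{\beta_0}-R_{\beta_1}\ge9\varepsilon/4\tag{18}$$

The two matrices differ by $\theta\mathbf e_k\mathbf e_k^T$, where $\theta\le\ell\min\{1,9\varepsilon e^{4\kappa}\}$.

We draw the spectra as in Section 4.1, using either matrix. Then

$$\mathbf V^T\mathbf V=\boldsymbol\Gamma_\beta^{1/2}(\mathbf I+\boldsymbol\Delta)\boldsymbol\Gamma_\beta^{1/2}$$

where $\mathbf I+\boldsymbol\Delta$ is the sample covariance of $p$ standard normal vectors in $\mathbb R^\kappa$. When $\|\boldsymbol\Delta\|\le1/2$, expansion of the inverse in (4) gives

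$$R=R_\beta-\mathbf a^T\boldsymbol\Delta\mathbf a+O(\|\boldsymbol\Delta\|^2),\qquad\mathbf a=\boldsymbol\Gamma_\beta^{1/2}(\mathbf I+\boldsymbol\Gamma_\beta)^{-1}\mathbf e_0$$

with $\|\mathbf a\|\le1$ and an absolute constant in the remainder. Thus, with probability at least 0.95,

$$|R-R_\beta|\le C(p^{-1/2}+\kappa/p)\le\varepsilon/10\tag{19}$$

Now let $n=\lfloor c_1p^{1-1/(2\kappa)}\psi^4\rfloor$ with a small absolute constant $c_1$. If $n<K$, we already know that $n^*>n$. Suppose therefore that $n\ge K$. We have

$$\psi\le e^{b/(4\kappa)}\min\{1,b/(4\kappa)\}\le25e^{b/(4\kappa)}/\ell$$

and consequently

$$\ell^4n/p\le Cc_1(p\varepsilon^2)^{-1/(2\kappa)}\le Cc_1$$

Lemma 3 applies. Up to absolute constants, its three terms are bounded by

$$\frac{\ell^2n}p\le Cc_1,\qquad\frac{\ell^2\kappa^4}p\le\frac{C\kappa^6}p,\qquad C^\kappa\varepsilon^2p\left(\frac{\ell^4n}p\right)^{2\kappa}\le(Cc_1)^{2\kappa}$$

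All three are as small as we wish if $c_1$ is small and $C_0$ is large, since $p\ge C_0$. By Pinsker's inequality, we can make the total variation distance between the two laws of the data at most 0.1.

On the other hand, (18) and (19) would turn a successful estimator of $R$ into a test between these laws with both error probabilities at most 0.15. That requires a distance of at least 0.7. Hence $n^*>n$. □

## 5. THE NET ANALYTE SIGNAL AND NON-GAUSSIAN CONCENTRATIONS

### 5.1. The error of the NAS predictor

The quantity $R_{\rm NAS}$ in (5) is unbounded when the signal eigenvalues may approach zero. We therefore assume a known lower bound $\gamma_i\ge\lambda$ for all $K$ of them. Then $R_{\rm NAS}\le1/\lambda$, and we measure accuracy on this scale.

**Theorem 3**

Let $\lambda\ge1$ and $0<\varepsilon\le36^{-K}/6$. Consider the systems of Section 2.2 in which all $\gamma_i\ge\lambda$. Up to factors depending only on $K$, the smallest number of samples with which $R_{\rm NAS}$ can be estimated to within $\varepsilon/\lambda$, with probability 0.9 for every such system, is

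$$\varepsilon^{-2}+(p/\lambda^2)^{1-1/(2K)}\varepsilon^{-1/K}\tag{20}$$

**Proof**

Put $q=p/\lambda^2$. For the upper bound, append noise columns until there are $\max\{p,\lceil16\lambda^2n\rceil\}$ columns, and restrict the fit (6) to functions with all $\gamma_i\ge\lambda$. By (7) and (10), with probability 0.9,

$$\lambda|\tilde S'(0)-R_{\rm NAS}|\le C_Kn^{-1/2}(1+q/n)^{K-1/2}\tag{21}$$

This is at most $\varepsilon$ when $n$ is a large multiple of (20).

For the lower bound $\varepsilon^{-2}$, take orthogonal spectra of squared norm $\lambda\sigma^2$ and independent components, with unit variances for the $u_j$. Then $\lambda R_{\rm NAS}=1/V_y$, and we compare $1/V_y=1/2\pm2\varepsilon$ as before.

For the second term we may assume that $q\varepsilon^2$ exceeds a large constant depending on $K$. Let $\mathbf J$ be the $K\times K$ tridiagonal matrix with 4 on the diagonal and 1 next to it. Its eigenvalues lie in $[2,6]$, and $|(\mathbf J^{-1})_{0k}|=1/\det\mathbf J\ge6^{-K}$. Put $\eta=6\cdot36^K\varepsilon\le1$. By the Sherman–Morrison formula, adding $\eta\mathbf e_k\mathbf e_k^T$ to $\mathbf J$ lowers $(\mathbf J^{-1})_{00}$ by

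$$\frac{\eta\,(\mathbf J^{-1})_{0k}^2}{1+\eta\,(\mathbf J^{-1})_{kk}}\ge4\varepsilon$$

Draw spectra as in Section 4.1 from $\lambda\mathbf J$ or from $\lambda(\mathbf J+\eta\mathbf e_k\mathbf e_k^T)$. By (1), with probability 0.95 the matrix $\mathbf V^T\mathbf V$ lies between $1-\varepsilon/10$ and $1+\varepsilon/10$ times its expectation. The system then belongs to our class, and the two ranges of $\lambda R_{\rm NAS}$ are more than $2\varepsilon$ apart.

Let $n=\lfloor c_1q^{1-1/(2K)}\varepsilon^{-1/K}\rfloor\le c_1q$. If $n<K$, the first term of (20) already gives the claim. Otherwise Lemma 3, with $g=6\lambda$ and $\theta=\lambda\eta$, bounds the divergence by

$$C_K\varepsilon^2\left[n/q+q(n/q)^{2K}\right]\le C_K(c_1+c_1^{2K})$$

For small $c_1$, depending on $K$, the testing argument of Theorem 2 completes the proof. □

In the usual proportional limit, a signal eigenvalue separates from the noise eigenvalues of the sample covariance only if it exceeds $\sqrt{p/n}$ [20]. By (21), for fixed $K$ the quantity $\lambda R_{\rm NAS}$ can be estimated consistently whenever $n\to\infty$, $\lambda\ge1$ and

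$$\lambda\gg\sqrt{p/n}\;n^{-1/(4K-2)}$$

This includes systems in which every component lies far below that threshold.

### 5.2. Non-Gaussian concentrations

Actual concentrations are bounded and may satisfy closure constraints. For fixed $K$, the upper bounds require only a moment condition.

**Theorem 4**

In Section 2.2, replace the Gaussian assumption on the centered vector $\mathbf u$ by

$$\mathbb E\{(\mathbf a\cdot\mathbf u)^4\}\le M\big(\mathbb E\{(\mathbf a\cdot\mathbf u)^2\}\big)^2\qquad\text{for all }\mathbf a$$

Then, for $0<\varepsilon\le1/10$, the estimator (6) satisfies $|\hat R-R|\le\varepsilon$ with probability 0.9 whenever

$$n\ge C_{K,M}\left(\varepsilon^{-2}+p^{1-1/(2K)}\varepsilon^{-1/K}\right)$$

The upper bound of Theorem 3 also holds, with a constant depending on $K$ and $M$.

**Proof**

Equations (4) and (5) involve only second moments. In view of (8) and (10), it suffices to prove the last assertion of Lemma 1 with a constant depending on $K$ and $M$. The bounds on $t_s$ did not use the law of $\mathbf u$.

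Rotate the spectra into the first $K$ wavelengths, and let $\mathbf X'$ consist of these columns. Keep $\Omega$ and $\mathbf B$ from Lemma 1, and put $T'=\operatorname{tr}\mathbf B^{-1}$. On $\Omega$,

$$\mathbf y^T\mathbf Q\mathbf y=\min_{\mathbf r\in\mathbb R^K}\left\{(\mathbf y-\mathbf X'\mathbf r)^T\mathbf B^{-1}(\mathbf y-\mathbf X'\mathbf r)+\|\mathbf r\|^2\right\}$$

The eigenvectors of $\mathbf B$ are uniformly distributed and independent of $(\mathbf y,\mathbf X')$, and its condition number is at most 12. The span of $\mathbf y$ and the columns of $\mathbf X'$ has dimension at most $K+1$. On this span, the quadratic form of $\mathbf B^{-1}$ therefore equals $(T'/n)\|\cdot\|^2$ up to a uniform relative error that is $O(n^{-1/2})$ in $L^2$.

By the fourth-moment condition, $\|\mathbf y-\mathbf X'\mathbf r\|^2/n$ equals its expectation up to a relative error of the same order, uniformly in $\mathbf r$. Uniform relative errors are preserved by minimization. Thus, by (4),

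$$\mathbf y^T\mathbf Q\mathbf y=(1+\eta)\,T'S(1+1/T'),\qquad\mathbb E\{1_\Omega\eta^2\}\le C_{K,M}/n$$

Since $|T'-T|\le K/h$ and $0\le tS'(t)\le1$, replacing $T'$ by $T$ changes $\mathbf y^T\mathbf Q\mathbf y/T'-S(1+1/T')$ by $O(1/n)$ in $L^2$. The last step of Lemma 1 now applies unchanged. □

## 6. EXAMPLES

### 6.1. A single component

We first show that estimating $R$ can be much easier than attaining it. Let $K=1$ and $\sigma=V_y=1$, and draw $\mathbf v_0$ from $N(0,\gamma\mathbf I/p)$. For large $p$, the limiting error is close to $1/(1+\gamma)$. The posterior mean of $\mathbf v_0$ is

$$\mathbf m=\frac{\gamma\,\mathbf X^T\mathbf y}{p+\gamma\|\mathbf y\|^2},\qquad\mathbb E\{\|\mathbf m\|^2\}\le\frac{\gamma^2n}p$$

For any regression vector $\mathbf r$ computed from the pilot set, the posterior mean of its MSEP is at least

$$1-2\,\mathbf r\cdot\mathbf m+\|\mathbf r\|^2\ge1-\|\mathbf m\|^2$$

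Take $\gamma=99$ and $\sqrt p\ll n\ll p$. On average every linear calibration, including PLS, then explains at most a vanishing fraction of the variance of $y$. Nevertheless, by Theorem 1 the same samples show that PLS with unlimited data would explain about 99% of it.

### 6.2. A long chain of interferences

Fix $\varepsilon$ and consider the two chains (17) with $\kappa=\lceil\log p\rceil$. Their expected overlaps agree everywhere, except for the squared norm of the last spectrum. The moments $\mathbf e_0^T\boldsymbol\Gamma_\beta^j\mathbf e_0$ agree for $j\le2\kappa-2$, because a shorter path cannot leave the analyte, use the last diagonal entry and return. Yet the limiting errors differ by more than $2\varepsilon$.

A mixture of only about $\log p$ substances thus already requires order $p/\log^4p$ samples. By Theorem 1, further substances do not increase this order until their number itself reaches $p/\log^4p$.

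## 7. SUMMARY

We have determined, up to absolute constants, the number of samples needed to estimate the limiting prediction error of PLS under Beer's law with Gaussian concentrations. The result holds for all $K\le p$ and all accuracies $\varepsilon\le1/10$. In Reference [1] the number of components bounds the number of PLS iterations. Here it also sets the size of the smallest pilot set that reliably reveals their final error. For fixed $K$ we obtained the corresponding result for the NAS under a lower bound on the signal eigenvalues, and extended the upper bounds to concentrations with bounded kurtosis.

Our analysis assumes Gaussian white noise of known level, and we have not optimized the constants. The lower bounds are worst-case statements over unstructured spectra. Smoothness, non-negativity or knowledge of some pure spectra may reduce the required sample size, and the extent of this reduction remains open.

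## REFERENCES

1. Nadler B, Coifman RR. Partial least squares, Beer's law and the net analyte signal: statistical modeling and analysis. *J. Chemometrics* 2005; **19**: 45–54.
2. Lorber A. Error propagation and figures of merit for quantification by solving matrix equations. *Anal. Chem.* 1986; **58**: 1167–1172.
3. Olivieri AC, Faber NM, Ferré J, Boqué R, Kalivas JH, Mark H. Uncertainty estimation and figures of merit for multivariate calibration. *Pure Appl. Chem.* 2006; **78**: 633–661.
4. Nadler B, Coifman RR. The prediction error in CLS and PLS: the importance of feature selection prior to multivariate calibration. *J. Chemometrics* 2005; **19**: 107–118.
5. Chun H, Keleş S. Sparse partial least squares regression for simultaneous dimension reduction and variable selection. *J. R. Statist. Soc. B* 2010; **72**: 3–25.
6. Cook RD, Forzani L. Partial least squares prediction in high-dimensional regression. *Ann. Statist.* 2019; **47**: 884–908.
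7. Bing X, Bunea F, Strimas-Mackey S, Wegkamp M. Prediction in latent factor regression: adaptive PCR and beyond. arXiv:2007.10050, 2020.
8. Lu T, Goodhill GJ, Hu H. Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122, 2026.
9. Dicker LH. Variance estimation in high-dimensional linear models. *Biometrika* 2014; **101**: 269–284.
10. Verzelen N, Gassiat E. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 2018; **24**: 3683–3710.
11. Kong W, Valiant G. Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.* 2018; **31**. arXiv:1805.01626.
12. Cook JR, Stefanski LA. Simulation-extrapolation estimation in parametric measurement error models. *J. Am. Statist. Assoc.* 1994; **89**: 1314–1328.
13. El Karoui N. Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Ann. Statist.* 2008; **36**: 2757–2790.
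14. Dobriban E, Wager S. High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.* 2018; **46**: 247–279.
15. Wu Y, Yang P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 2020; **48**: 1981–2007.
16. Davidson KR, Szarek SJ. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland: Amsterdam, 2001; 317–366.
17. Trefethen LN. Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.* 2020; **60**: 901–915.
18. Guo D, Shamai S, Verdú S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 2005; **51**: 1261–1282.
19. Combes JM, Thomas L. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Commun. Math. Phys.* 1973; **34**: 251–270.
20. Baik J, Silverstein JW. Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* 2006; **97**: 1382–1408.
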